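\documentclass[a4paper]{llncs}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\cc}{\mathsf{c}}
\newcommand{\Sfd}{S_{\mathrm{fd}}}
\newcommand{\Val}{\mathit{Val}}
\newcommand{\tow}{\mathrm{tow}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{Unconstrained Timeout Synthesis for Fixed-Delay CTMC in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A fixed-delay CTMC is a continuous-time Markov chain with one alarm clock. We study how to set its timeouts so as to minimize the expected total cost of reaching a goal. For independent, unrestricted timeouts and positive cost rates, Br\'azdil, Koren\v{c}iak, Kr\v{c}\'al, Novotn\'y and \v{R}eh\'ak compute an $\eps$-optimal setting in time exponential in the size of the model and polynomial in $1/\eps$. We solve the same problem in time polynomial in the size and in $\log(1/\eps)$. The same bound holds for arbitrary non-negative costs, provided that timeouts may be written as towers of exponentials and their reciprocals. Binary output is impossible in that case: a model with $3m+1$ states can force a timeout as large as a tower of height $m$. Finally, for timeouts subject to equality constraints and to positive lower and upper bounds given in binary, we show that the approximate threshold problem is NP-complete.
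\end{abstract}

\section{Introduction}

Continuous-time Markov chains (CTMC) describe systems in which all waiting times are exponentially distributed. A timeout is not of this kind, since it expires at a prescribed moment. Fixed-delay CTMC (fdCTMC), which are close to deterministic and stochastic Petri nets~\cite{MC}, therefore add an alarm clock to the chain. The clock is set when the chain enters a designated set of states and is switched off when it leaves that set. If the clock rings, a special transition is taken. The time $\dd(s)$ to which it is set depends on the state $s$ in which this happens.

These times are chosen by the designer of the system. Br\'azdil et al.~\cite{BKKNR} proposed to compute them automatically. Costs are attached to states, per unit of time, and to transitions, and $E_\dd$ denotes the expected cost accumulated until a goal state is reached.

\begin{problem}[Cost optimization~\cite{BKKNR}]
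Given a set $\mathcal D$ of admissible delay functions and $\eps>0$, find $\dd\in\mathcal D$ with $E_\dd<\inf_{\dd'\in\mathcal D}E_{\dd'}+\eps$.
\end{problem}

The main theorem of~\cite{BKKNR} solves this problem when all positive delays are admissible and all cost rates are positive. Its running time is exponential in the size of the model and polynomial in $1/\eps$. The assumption on the rates excludes natural objectives, such as the probability of a failure. The next example shows that such objectives behave quite differently.

\begin{example}\label{ex:tower}
A task has $m$ stages, and stage $i$ has three states $a_i,b_i,c_i$. The run starts in $a_1$, and the goal is a further state $a_{m+1}$. Exponential transitions of rate $1$ lead from $a_i$ to $b_i$, from $b_i$ to $c_i$, and from $c_i$ to itself. The clock runs in all non-goal states. If it rings in $a_i$, the task fails: we pay $1$ and move to the goal. If it rings in $b_i$, we advance to $a_{i+1}$. If it rings in $c_i$, we restart in $a_1$. There are no other costs.

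A long delay in $a_i$ makes failing much less likely than advancing, but it causes exponentially many restarts. The earlier stages must then be correspondingly more reliable, so their delays must be exponentially longer.
\end{example}

\paragraph{Our contribution:} Write $\tow(0)=1$ and $\tow(\ell+1)=2^{\tow(\ell)}$. All input numbers are rationals in binary. We consider the two variants of the problem studied in~\cite{BKKNR}.
\begin{enumerate}
\item \textbf{Unconstrained optimization.} We give a deterministic algorithm whose running time is polynomial in the size of the model and in $\log(1/\eps)$ (Theorem~\ref{thm:main}). It accepts arbitrary non-negative costs, approximates the optimal cost, and returns an $\eps$-optimal delay function. If the cost rates are positive in the states where the clock runs, the delays are written in binary. This improves the bound of~\cite{BKKNR} exponentially in both parameters. For other costs some delays are written symbolically, using $\tow$. Example~\ref{ex:tower} shows that towers of linear height are then necessary (Proposition~\ref{prop:tower}).
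\item \textbf{Bounded optimization under partial observation.} Here the delays lie in an interval $[\underline d,\overline d]$ with $\underline d>0$, and some of them must be equal. The approximate threshold problem is shown in~\cite{BKKNR} to be NP-hard, and to be in NP for unary $\overline d$ and positive rates. The binary case is left open there. We prove that it is in NP for all non-negative costs (Theorem~\ref{thm:po}).
\end{enumerate}
The first result has two ingredients. We merge states between which the process can move at arbitrarily small cost and risk, and prove that the remaining optimization problem is well conditioned. We then describe the effect of all delays in $(0,\infty)$ by polynomially many polynomials of polynomial degree. This description gives a separation oracle for an exponentially large linear program.

\paragraph{Related work.}
We use the reduction to a discrete-time Markov decision process (DTMDP) from~\cite{BKKNR}, whose algorithm was implemented in~\cite{KRF}. The closest later work is by Koren\v{c}iak, Ku\v{c}era and \v{R}eh\'ak~\cite{KKR}. For positive rates, they run policy iteration on the mesh of~\cite{BKKNR} and find improving delays from the roots of a univariate polynomial. We take the idea of root isolation from them. Their polynomial is a single truncated series whose degree grows with the largest delay, which may be exponential. Baier et al.~\cite{BDKKR} extend that method to mean payoff and to other alarm distributions. These methods are fast in experiments, but we know of no earlier polynomial worst-case bound.

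Collapsing zero-cost end components is standard for finite MDPs~\cite{dA}. Our merged classes are a limit version of these components, and they generalize the ``bad sinks'' of~\cite{BKKNR}. Hierarchies of parameters on separated scales are known from concurrent reachability games~\cite{HKM,FM}, where the growth is doubly exponential. Example~\ref{ex:tower} follows the restart pattern of the Purgatory game of~\cite{HKM}. Polynomial approximation on geometrically graded time meshes is classical for parabolic equations~\cite{SS}. The entrywise accuracy of subtraction-free computations, used in Section~\ref{sec:po}, is also well known~\cite{GTH,OC,XY}.

Section~\ref{sec:prelim} fixes the notation. Sections~\ref{sec:unc} and~\ref{sec:po} treat the two variants of the problem. The longer proofs are given in full in the appendix.

\section{Preliminaries}\label{sec:prelim}

\begin{definition}
An \emph{fdCTMC structure} $C=(S,\lambda,P,\Sfd,F,s_{in})$ consists of a finite set $S$ of states, a rate $\lambda>0$, a stochastic matrix $P$ on $S\times S$, a set $\Sfd\subseteq S$, a stochastic matrix $F$ on $\Sfd\times S$, and an initial state $s_{in}$. A \emph{delay function} is a map $\dd:\Sfd\to(0,\infty)$.
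\end{definition}

Exp-delay transitions occur at rate $\lambda$ and follow $P$. The clock is set to $\dd(s)$ whenever a state $s\in\Sfd$ is entered initially, by a fixed-delay transition, or from outside $\Sfd$. It keeps running during exp-delay transitions within $\Sfd$ and is switched off outside $\Sfd$. When it expires, a fixed-delay transition is taken according to $F$.

\paragraph{Total cost.}
A \emph{cost structure} consists of a goal set $G\subseteq S$, cost rates $\mathcal R(s)\ge0$, and impulse costs $\mathcal I_P(s,s'),\mathcal I_F(s,s')\ge0$ for the two kinds of transitions. The cost of a run is the total paid until a transition first enters $G$, and is $\infty$ if this never happens. Its expectation is $E_\dd$, and $\Val=\inf_\dd E_\dd$.

We denote by $L$ the encoding size of $C$ together with the cost structure. A number is \emph{moderate} if it is at most $2^{p(L)}$ for a polynomial $p$ that does not depend on the instance. These polynomials can be read off the proofs, so the algorithm can compute all the moderate bounds below.

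\paragraph{Known facts.}
Let $\alpha(B)$ be the largest real part of an eigenvalue of a matrix $B$.
\begin{description}
\item[(F1)] If $B$ is a real matrix of order at most $N$ with non-negative off-diagonal entries, then $\alpha(B)$ is an eigenvalue, and every eigenvalue $z$ satisfies $|\im z|\le N(\alpha(B)-\re z)$. This is the Perron--Frobenius theorem and a weak form of the Dmitriev--Dynkin inequality~\cite{DD,KS}, applied to $B+aI\ge0$.
\item[(F2)] If a complex matrix $X$ of order at most $N$ has $\alpha(X)\le0$, then $\|e^X\|_2\le(1+\|X\|_F)^N$. This follows from the Schur-form bound in~\cite{VL}.
\item[(F3)] The complex roots of a non-zero integer polynomial of dense encoding size $k$ have modulus at most $2^{\mathrm{poly}(k)}$, and distinct roots are at least $2^{-\mathrm{poly}(k)}$ apart. Real roots can be isolated, compared, and approximated to a given number of bits in polynomial time~\cite{BPR}.
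\item[(F4)] Suppose a non-empty polytope is defined by rational inequalities of known, polynomially bounded encoding size. Suppose also that for every rational point we can, in polynomial time, find a violated inequality or confirm that there is none. Then a rational linear function can be maximized over the polytope exactly in polynomial time~\cite[Theorem~6.4.9]{GLS}.
\end{description}

\section{Unconstrained Optimization}\label{sec:unc}

\begin{theorem}\label{thm:main}
There is a deterministic algorithm that takes an fdCTMC structure, a cost structure and a rational $\eps\in(0,1)$, and runs in time polynomial in $L$ and the encoding size of $\eps$. It either reports correctly that $\Val=\infty$, or returns a rational number within $\eps$ of $\Val$ and a delay function $\dd$ with
\[ E_\dd<\Val+\eps. \]
\begin{enumerate}
\item[(a)] If $\mathcal R(s)>0$ for all $s\in\Sfd$, all delays are rational numbers written in binary.
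\item[(b)] In general, each delay is either such a number or an expression $\tow(\ell)^{\pm1}/\lambda$ with $\ell=O(|S|+\log^*(L/\eps))$.
\end{enumerate}
\end{theorem}

Part (a) fails without an assumption on the costs, even if any elementary running time is allowed.

\begin{proposition}\label{prop:tower}
In Example~\ref{ex:tower} we have $\Val=0$, and every $\dd$ with $E_\dd\le1/3$ satisfies $\dd(a_1)\ge\tow(m)$.
\end{proposition}
\begin{proof}
The clock is set only in the states $a_i$. Put $d_i=\dd(a_i)$. Stage $i$ fails with probability $e^{-d_i}$ and advances with probability $d_ie^{-d_i}$. Let $p$ and $q$ be the probabilities of failing and of completing all stages, respectively, before the first restart. Then $E_\dd=p/(p+q)$ and
\[ \frac pq=\sum_{i=1}^m\frac1{d_i}\prod_{l>i}\frac{e^{d_l}}{d_l}. \]
Choosing $d_m,d_{m-1},\dots,d_1$ in turn makes this sum arbitrarily small. If $E_\dd\le1/3$, the sum is at most $1/2$. Since $e^d/d\ge1$, we obtain $d_m\ge2$ and $d_i\ge2e^{d_{i+1}}/d_{i+1}\ge2^{d_{i+1}}$ for $i<m$. \qed
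\end{proof}

We now prove Theorem~\ref{thm:main}. Multiplying delays by $\lambda$ and dividing cost rates by $\lambda$, we may assume $\lambda=1$. Starting from a fresh non-goal copy of $s_{in}$ if necessary, we may assume $s_{in}\notin G$. Put $U=\Sfd\setminus G$. If $U=\emptyset$, the delays are irrelevant and $\Val$ is found from a linear system, so let $U\neq\emptyset$.

\subsection{Reduction to a DTMDP}\label{sec:red}

As in~\cite{BKKNR}, we observe the process only when the clock has just been set, is off, or the goal has been reached. The DTMDP has the vertex set $V=S\setminus G$ and one more vertex $g$ representing $G$. A \emph{step} from $s\in U$ with delay $d$ lasts until the clock rings or an exp-delay transition leaves $U$. A step from $s\notin U$ is one exp-delay transition. For uniformity, such a vertex also receives a delay, which has no effect.

Let $w_{s,v}(d)$ be the probability that the step ends in $v$, and let $w_{s,\cc}(d)$ be its expected cost. We call the elements of $V\cup\{g,\cc\}$ \emph{outcomes}. By the strong Markov property, $E_\dd$ is the expected total cost of these steps until $g$ is reached. We write $E_\dd(v)$ for the same quantity when the run starts in $v$.

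Let $Q=P|_{U\times U}-I$. For $s\in U$ we have
\begin{align*}
w_{s,v}(d)&=\sum_{u\in U}\Big(e^{dQ}(s,u)F(u,v)+[v\notin U]\,P(u,v)\int_0^de^{tQ}(s,u)\,dt\Big),\\
w_{s,\cc}(d)&=\sum_{u\in U}\Big(e^{dQ}(s,u)\,r_F(u)+\big(\mathcal R(u)+r_P(u)\big)\int_0^de^{tQ}(s,u)\,dt\Big).
\end{align*}
Here $r_F(u)$ and $r_P(u)$ are the expected impulse costs of a transition of the respective kind from $u$, and for $v=g$ we sum over $G$. Put $N=2|U|$ and
\[ A=\begin{pmatrix}Q&I\\0&0\end{pmatrix},\qquad\text{so that}\qquad e^{dA}=\begin{pmatrix}e^{dQ}&\int_0^de^{tQ}dt\\0&I\end{pmatrix}. \]
A \emph{weight} is a sum of some of the functions $w_{s,o}$ with the same $s$. Every weight has the form
\begin{equation}\label{eq:weight}
f(d)=\mathbf 1_ie^{dA}b=e^{-d}\sum_{l\ge0}\frac{d^l}{l!}\,\mathbf 1_i(A+I)^lb,
\end{equation}
where the index $i$ depends only on $s$, and $b\ge0$ is a rational vector of polynomial size. For $s\notin U$ the weights are constant, and we take $i$ from the second block.

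Since $A+I\ge0$, a weight is either identically zero or positive for all $d>0$. Hence the transition graph of the DTMDP does not depend on the delays. Delete from $V$ the vertices not reachable from $s_{in}$. If some remaining vertex cannot reach $g$, then $\Val=\infty$ and we stop. From now on, therefore, $g$ is reached almost surely and at finite expected cost, from every vertex and under every delay function. Put $n=|V|$.

For $\varphi:V\cup\{g\}\to\mathbb R$ define the \emph{slack}
\[ \sigma(s,d;\varphi)=w_{s,\cc}(d)+\sum_vw_{s,v}(d)\big(\varphi(v)-\varphi(s)\big). \]

\begin{lemma}\label{lem:compare}
Fix $\dd$ and $X\subseteq V$. For $v\in X$, let $u(v)$ be the expectation, starting in $v$, of the cost paid until $X$ is left plus the value of $\varphi$ at the first vertex outside $X$. If $\sigma(s,\dd(s);\varphi)\ge0$ for all $s\in X$, then $u\ge\varphi$ on $X$. The same holds with both inequalities reversed.
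\end{lemma}
\begin{proof}
Let $T$ be the transition matrix restricted to $X$. The vector $u-\varphi$ is obtained by applying $(I-T)^{-1}=\sum_lT^l\ge0$ to the vector of slacks. \qed
\end{proof}

Each weight agrees with its leading term at $0$ or at $\infty$ up to a moderate factor, and this holds for all delays. For $f\ne0$ as in~\eqref{eq:weight}, let $J$ be the set of indices on paths from $i$ to the support of $b$ in the graph of $A$. Let $A_J$ be the corresponding principal submatrix, and put $\mu=-\alpha(A_J)$.

\begin{lemma}\label{lem:orders}
There is a moderate $H_0$ with the following property. For every non-zero weight $f$, the number $-\mu$ is an eigenvalue of $A$ in $[-1,0]$, and there are integers $0\le j,k<N$ and reals $a_0,a_\infty$ such that
\begin{enumerate}
\item for $0<d\le1$, the ratio $f(d)/d^j$ lies in $[1/H_0,H_0]$ and is within $H_0d$ of $a_0$;
\item for $d\ge1$, the ratio $f(d)/(d^ke^{-\mu d})$ lies in $[1/H_0,H_0]$ and is within $H_0/d$ of $a_\infty$.
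\end{enumerate}
The integers $j,k$ and the algebraic number $\mu$ are computable in polynomial time.
\end{lemma}
The proof is in Appendix~\ref{app:orders}.

\subsection{Merging Vertices}

Consider a partition of $V$ into \emph{classes}. For a class $K$ and $s\in K$ put
\[ W_K(s,d)=\sum_{o\notin K}w_{s,o}(d), \]
where the sum includes $g$ and $\cc$. We call $s$ \emph{active} in $K$ if this weight is not zero. Every class has an active vertex, because $g$ is reachable. The \emph{profile} of an active $s$ is the probability vector
\[ \pi_K(s,d)=\big(w_{s,o}(d)/W_K(s,d)\big)_{o\notin K}. \]
If $x$ is constant on $K$ and $\pi=\pi_K(s,d)$, the \emph{normalized slack} is
\begin{equation}\label{eq:slack}
\bar\sigma_K(s,d;x)=\frac{\sigma(s,d;x)}{W_K(s,d)}=\pi_\cc+\sum_{v\notin K}\pi_v\big(x(v)-x(K)\big).
\end{equation}

An \emph{option} of $K$ is a pair $(s,\omega)$ with $s$ active in $K$ and $\omega\in\{0,\infty\}$. Among the outcomes $o\notin K$ with $w_{s,o}\neq0$, the \emph{dominant} outcomes of the option are defined using Lemma~\ref{lem:orders}. For $\omega=0$ they are those with the least $j$. For $\omega=\infty$ they are those with the least $\mu$ and, subject to that, the greatest $k$. They can be found in polynomial time.

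\begin{lemma}\label{lem:profile}
There is a moderate integer $H\ge H_0$ with the following property, for every partition. Let $(s,\omega)$ be an option of $K$ and let $h\ge1$. Put $d=1/h$ if $\omega=0$, and $d=h$ if $\omega=\infty$. Then
\begin{enumerate}
\item[(a)] every dominant outcome has mass at least $1/H$ in $\pi_K(s,d)$;
\item[(b)] $\pi_K(s,d)$ is within $\ell_1$-distance $H/h$ of a probability vector that is independent of $h$ and supported on the dominant outcomes;
\item[(c)] $W_K(s,d)\ge e^{-Nh}/H$.
\end{enumerate}
\end{lemma}
\begin{proof}
Divide all weights by the function $d^j$ or $d^ke^{-\mu d}$ common to the dominant outcomes. The dominant weights then lie in $[1/H_0,H_0]$ and are within $H_0/h$ of constants. Each other weight is at most a moderate multiple of $1/h$. To see this when its $\mu$ is larger, note that distinct eigenvalues of $A$ differ by at least some $\Delta$ with $1/\Delta$ moderate, by (F3), and that
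\begin{equation}\label{eq:decay}
d^Ne^{-\Delta d}\le(N+1)!\,\Delta^{-N-1}/d.
\end{equation}
This gives (a). It also gives (b), because non-zero vectors satisfy
\begin{equation}\label{eq:normalize}
\big\|a/\|a\|_1-a'/\|a'\|_1\big\|_1\le2\|a-a'\|_1/\|a'\|_1.
\end{equation}
Part (c) is immediate from Lemma~\ref{lem:orders}. \qed
\end{proof}

Fix the constants
\[ \rho=\frac1{2H},\qquad\theta=\rho^n,\qquad M=nH^{n+1}+1. \]
If all delays equal $1$, every non-zero transition probability is at least $1/H$ and every step costs at most $H$. The expected cost from any vertex is then at most $M-1$.

A \emph{trap} is a non-empty set of classes, each with one selected option, that satisfies two conditions:
\begin{itemize}
\item all dominant outcomes of the selected options are vertices of these classes;
\item the graph with an edge $K\to K'$ whenever the option of $K$ has a dominant outcome in $K'$ is strongly connected.
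\end{itemize}
A trap contains at least two classes, since dominant outcomes exist and lie outside their class.

We start from the partition into singletons and repeat the following procedure. Mark $\cc$ and $g$. As long as there is an unmarked class all of whose options have a marked dominant outcome, mark that class and its vertices. If unmarked classes remain, each has an option whose dominant outcomes all lie in unmarked classes. Select one such option for each of them. A bottom strongly connected component of the resulting graph is a trap. Merge its classes into one, record them as the \emph{parts} of the new class together with their options, and begin the marking again.

After fewer than $n$ merges all classes become marked. We call them the \emph{final classes}. Singletons have \emph{depth} $0$, and a merged class has depth one more than its deepest part.

The next lemma says that the merged problem is well conditioned. In contrast to the error analysis of~\cite{BKKNR}, it needs no bound on the expected number of steps.

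\begin{lemma}\label{lem:lower}
Let $x:V\cup\{g\}\to[0,M]$ be constant on the final classes, with $x(g)=0$, and let $0\le\xi\le\theta$. Suppose that $\bar\sigma_K(s,d;x)\ge-\xi$ for all final $K$, all $s$ active in $K$, and all $d>0$. Then $x(v)\le E_\dd(v)+(M+1)\xi/\theta$ for all $v\in V$ and all $\dd$.
\end{lemma}
\begin{proof}
Number the final classes $K_1,K_2,\dots$ in the order of marking. Put $K_0=\{g\}$, and define $y=\rho^i-1$ on $K_i$. Let $s$ be active in $K_i$ and let $d>0$. By the marking rule and Lemma~\ref{lem:profile}(a), the profile gives mass at least $1/H$ to $\{\cc\}\cup K_0\cup\dots\cup K_{i-1}$. Therefore
\[ \bar\sigma_{K_i}(s,d;y)\ge\rho^{i-1}/H-\rho^i=\rho^i\ge\theta. \]
Put $\beta=\xi/\theta$ and $z=(1-\beta)x+\beta y$. The slack is affine in its last argument, so $z$ has non-negative slack at all active vertices. At the other vertices its slack is zero. Lemma~\ref{lem:compare} gives $z\le E_\dd$ on $V$, and $x-z=\beta(x-y)\le\beta(M+1)$. \qed
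\end{proof}

\subsection{Discretization by Polynomial Pieces}

Our mesh of delays has exponentially many points, but it has a short description.

\begin{lemma}\label{lem:pieces}
Let $s$ be active in $K$, let $\eta\in(0,1)$, and let $D$ be the least power of two with $D\ge8H/\eta$. In time polynomial in $L$ and $\log(1/\eta)$ we can compute a list of \emph{pieces} $(Z,p)$. Here $Z\subseteq[1/D,D]$ is a finite rational arithmetic progression, given by its ends and its step, and $p=(p_o)_{o\notin K}$ is a vector of rational polynomials, given by all their coefficients. For $d\in Z$ the vector $p(d)$ is non-negative and non-zero. Its normalization $\tilde\pi(d)=p(d)/\|p(d)\|_1$ satisfies:
\begin{enumerate}
\item[(a)] $\|\tilde\pi(d)-\pi_K(s,d)\|_1\le\eta$ for every piece and every $d\in Z$;
\item[(b)] for every real $d>0$ there are a piece and $d'\in Z$ with $\|\tilde\pi(d')-\pi_K(s,d)\|_1\le\eta$.
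\end{enumerate}
\end{lemma}

The proof, in Appendix~\ref{app:pieces}, first factors out the decay $e^{-\mu d}$ of $W_K$. By (F1), what remains is analytic and suitably bounded in a complex sector. One Taylor polynomial then serves on each interval of a geometric subdivision of $[1/D,D]$.

\subsection{From Classes Back to Delay Functions}

We shall choose one vertex and one delay in each final class. The other delays in the class must guide the run to that vertex. We say that delays on $K\setminus\{s\}$ \emph{steer $K$ to $s$ with error $\tau$} if the following holds from every vertex of $K$. Stop the run as soon as it is at $s$ or outside $K$. Then the expected cost paid, plus the probability of stopping outside $K$, is at most $\tau$. A singleton is steered with error $0$.

\begin{lemma}\label{lem:lift}
Let $X$ be a union of classes of some partition, let $M'\ge1$, and let $\gamma\in(0,1]$. Let $x:V\cup\{g\}\to[0,M']$ be constant on each class $K\subseteq X$. Suppose that each such $K$ has an active vertex $s_K$ such that $\bar\sigma_K(s_K,\dd(s_K);x)\le-\gamma$, and that $\dd$ steers $K$ to $s_K$ with error
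\[ \frac{\gamma}{4M'}\min\{1,W_K(s_K,\dd(s_K))\}. \]
Then, from every $v\in X$, the expectation of the cost paid until $X$ is left plus the value of $x$ at the first vertex outside $X$ is at most $x(v)+\gamma/2$.
\end{lemma}

\begin{lemma}\label{lem:steer}
Let $K$ be a merged class, let $s\in K$ lie in the part $K_0$, and let $t\ge1$ and $h\ge8Ht/\theta$. For every other part, with recorded option $(s',\omega)$, give $s'$ the delay $1/h$ if $\omega=0$ and the delay $h$ if $\omega=\infty$. Suppose that $K_0$ is steered to $s$, and every other part to its vertex $s'$, with error $\theta e^{-Nh}/(32Ht)$. Then $K$ is steered to $s$ with error $1/t$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:steer}. The factor $e^{-Nh}$ is the source of the towers. With positive rates it does not matter, because the parts are singletons.

\begin{lemma}\label{lem:depth}
If $\mathcal R>0$ on $U$, every class has depth at most $1$.
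\end{lemma}
\begin{proof}
Call $v$ an \emph{immediate successor} of $s$ if $w_{s,v}(0)>0$. We claim that if $\cc$ is not dominant for an option $(s,\omega)$ of $K$, then the dominant outcomes are exactly the immediate successors of $s$ outside $K$.

For $s\notin U$ this holds because the weights are constant. For $s\in U$ we have
\begin{equation}\label{eq:poscost}
w_{s,\cc}(d)\ge\mathcal R(s)(1-e^{-d}),
\end{equation}
while all other $w_{s,o}$ are at most $1$. So $\cc$ is dominant for $\omega=\infty$, and its exponent $j$ is at most $1$. If it is not dominant for $\omega=0$, the dominant outcomes are those with $j=0$. This proves the claim.

It follows that a class merged from singletons contains all immediate successors of its vertices. By the claim again, $\cc$ is dominant for each of its options, so this class never belongs to a trap. \qed
\end{proof}

\subsection{The Algorithm for Theorem~\ref{thm:main}}

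Compute the final classes, and put
\[ \gamma=\frac{\eps\theta}{6(M+1)},\qquad\eta=\frac\gamma M. \]
Apply Lemma~\ref{lem:pieces} to every final class $K$ and every $s$ active in $K$. An \emph{action} $a$ of $K$ consists of such an $s$, one of its pieces $(Z,p)$, and a delay $d\in Z$. Let $\tilde\sigma_a(x)$ be the right-hand side of~\eqref{eq:slack} with $\tilde\pi(d)$ in place of $\pi$. If $x$ takes values in $[0,M]$, then changing the profile by at most $\eta$ in the $\ell_1$-norm changes that expression by at most $\gamma$.

\paragraph{The linear program.}
With one variable for each final class, and with $x(g)=0$, consider
\begin{equation}\label{eq:lp}
\text{maximize }\sum_Kx(K)\quad\text{subject to}\quad0\le x\le M,\qquad\tilde\sigma_a(x)\ge-2\gamma\ \text{ for all actions }a.
\end{equation}
The point $x=0$ is feasible, and every constraint has polynomial encoding size.

Fix a rational $x$ and a piece $(Z,p)$. On $Z$, the expression $\|p(d)\|_1(\tilde\sigma_a(x)+2\gamma)$ is a rational polynomial in $d$, since $\|p(d)\|_1=\sum_op_o(d)$ there. Its minimum over $Z$ is attained at an end of $Z$ or at a point of $Z$ adjacent to a real root of its derivative. By (F3), we can find this minimum exactly in polynomial time. Doing so for all pieces yields a violated constraint if there is one. Hence (F4) gives an optimal solution $x^*$ of~\eqref{eq:lp} in polynomial time.

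By Lemma~\ref{lem:pieces}(b), $\bar\sigma_K(s,d;x^*)\ge-3\gamma$ for all final $K$, all active $s$ and all real $d>0$. Lemma~\ref{lem:lower} therefore gives
\begin{equation}\label{eq:lowerbound}
x^*(v)\le E_{\dd'}(v)+\eps/2\qquad\text{for all }v\in V\text{ and all }\dd'.
\end{equation}
In particular $x^*<M$, as we see by taking all delays equal to $1$.

Every final class $K$ has an action whose constraint is tight. Otherwise we could increase $x^*(K)$, because doing so does not decrease $\tilde\sigma_a$ for the actions of other classes. The same polynomial minimization finds a tight action. Let $s_K$ be its vertex and $d_K$ its delay, and put $\dd(s_K)=d_K$. By Lemma~\ref{lem:pieces}(a), $\bar\sigma_K(s_K,d_K;x^*)\le-\gamma$.

Suppose that the remaining delays steer each final class $K$ to $s_K$ with error
\begin{equation}\label{eq:needed}
\frac\gamma{4M}\min\{1,W_K(s_K,d_K)\}.
\end{equation}
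Then Lemma~\ref{lem:lift} with $X=V$, together with~\eqref{eq:lowerbound}, yields
\[ \Val\le E_\dd\le x^*(s_{in})+\gamma/2\le\Val+\eps/2+\gamma/2<\Val+\eps. \]
So $\dd$ and $x^*(s_{in})$ are the required output; states outside $V$ receive arbitrary rational delays. It remains to achieve~\eqref{eq:needed}.

\paragraph{Positive rates.}
If $s_K\in U$, then $W_K(s_K,d_K)\ge\mathcal R(s_K)/(2D)$ by~\eqref{eq:poscost}. Otherwise $W_K$ is a constant, and it is at least $1/H$. We can thus compute an integer $t$ with polynomially many bits such that $1/t$ is at most~\eqref{eq:needed}. By Lemma~\ref{lem:depth}, all parts are singletons. Lemma~\ref{lem:steer} with $h=\lceil8Ht/\theta\rceil$ supplies the remaining delays. This proves part~(a).

\paragraph{Arbitrary costs.}
Let $\tow(\ell)\ge32HN/\theta$. We claim that a class of depth $r$ can be steered to any of its vertices with error $1/\tow(\ell)$, using delays $\tow(\ell')^{\pm1}$ with $\ell'\le\ell+3r$.

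This is trivial for $r=0$. For $r>0$, use Lemma~\ref{lem:steer} with $t=\tow(\ell)$ and $h=\tow(\ell+1)$. We have $h\ge t^2\ge32HNt/\theta$, and hence
\[ 32Ht\,e^{Nh}/\theta\le he^{Nh}\le2^{(2N+1)h}\le2^{h^2}\le\tow(\ell+3). \]
So it suffices to steer the parts with error $1/\tow(\ell+3)$, and the claim follows by induction. The recursion visits each class at most once and manipulates only the heights $\ell'$. It therefore takes polynomial time.

Finally, $W_K(s_K,d_K)\ge e^{-ND}/H$ by Lemma~\ref{lem:profile}(c). Take the least $\ell\ge1$ with
\[ \tow(\ell-1)\ge2ND+\big\lceil\log_2\big(32HNM/(\gamma\theta)\big)\big\rceil. \]
Then the claim applies, and $1/\tow(\ell)$ is at most~\eqref{eq:needed}. The right-hand side above is an integer whose bit length is polynomial in $L+\log(1/\eps)$. Thus $\ell$ is computable in polynomial time and is $O(\log^*(L/\eps))$. All depths are less than $n$, which proves part~(b). \qed

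\section{Bounded Optimization Under Partial Observation}\label{sec:po}

Let $\equiv$ be an equivalence on $\Sfd$, and let $0<\underline d\le\overline d$ be rationals given in binary. Let $\mathcal D$ consist of the delay functions with values in $[\underline d,\overline d]$ that are constant on the classes of $\equiv$. Put $\Val_{\mathcal D}=\inf_{\dd\in\mathcal D}E_\dd$. The \emph{approximate threshold problem} asks, for given rationals $x\ge0$ and $\eps\in(0,1)$, to distinguish $\Val_{\mathcal D}<x-\eps$ from $\Val_{\mathcal D}>x+\eps$. Either answer is allowed in the remaining cases.

\begin{theorem}\label{thm:po}
For arbitrary non-negative costs and binary bounds $0<\underline d\le\overline d$, the approximate threshold problem is NP-complete. Moreover, some $\dd\in\mathcal D$ with $E_\dd\le(1+\eps)\Val_{\mathcal D}$ can be computed in polynomial space.
\end{theorem}

The error in the second statement is relative. The algorithm of~\cite{BKKNR} has additive error, assumes positive rates, and takes time doubly exponential in the length of $\overline d$.

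We keep the reduction of Section~\ref{sec:red}, which also detects infinite cost. Write $a\approx_\delta a'$ if $e^{-\delta}a\le a'\le e^\delta a$. A \emph{floating-point number} has a binary mantissa and a binary exponent, so it can represent doubly exponential quantities concisely.

\begin{proposition}\label{prop:po}
For $\delta\in(0,1)$ there is a finite rational arithmetic progression $Z\subseteq[\underline d,\overline d]$ such that:
\begin{enumerate}
\item[(a)] for every $\dd\in\mathcal D$ there is a $Z$-valued $\dd'\in\mathcal D$ with $E_{\dd'}\approx_\delta E_\dd$;
\item[(b)] for every $Z$-valued $\dd$ we can compute a floating-point number $\tilde E_\dd\approx_\delta E_\dd$.
\end{enumerate}
The ends and the step of $Z$, as well as each $\tilde E_\dd$, are computable in time polynomial in the input size and $\log(1/\delta)$.
\end{proposition}
The proof is in Appendix~\ref{app:po}.

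\begin{proof}[of Theorem~\ref{thm:po}]
Hardness is~\cite[Theorem~3]{BKKNR}. For membership, put $\delta=\eps/(2x+2)$, guess a $Z$-valued $\dd\in\mathcal D$, and accept if $\tilde E_\dd\le x$. If $\Val_{\mathcal D}<x-\eps$, some guess has $\tilde E_\dd\le e^{2\delta}(x-\eps)\le x$. If $\Val_{\mathcal D}>x+\eps$, every guess has $\tilde E_\dd\ge e^{-\delta}(x+\eps)>x$.

For the second statement, put $\delta=\eps/6$ and enumerate the $Z$-valued members of $\mathcal D$. One that minimizes $\tilde E_\dd$ satisfies $E_\dd\le e^{3\delta}\Val_{\mathcal D}\le(1+\eps)\Val_{\mathcal D}$. \qed
\end{proof}

\section{Conclusions}

Unconstrained timeout synthesis for fdCTMC takes time polynomial in the size of the model and in the number of requested digits. Positive cost rates guarantee that the timeouts can be written in binary. Without them the optimal cost remains easy to approximate, although near-optimal timeouts may have non-elementary size. With partial observation and positive binary bounds, the approximate threshold problem is NP-complete.

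We have not optimized the degree of the polynomial bound, and we make no claim about practical efficiency. Partial observation without bounds on the delays is not covered by our results.

\appendix

\section{Proofs for Section~\ref{sec:unc}}

\subsection{Proof of Lemma~\ref{lem:orders}}\label{app:orders}

\paragraph{Small delays.}
The coefficients $\mathbf 1_i(A+I)^lb$ in~\eqref{eq:weight} lie in $[0,2^l\|b\|_\infty]$. Let $j$ be the index of the first non-zero one. It is the length of a shortest path from $i$ to the support of $b$, so $j<N$. This coefficient is a rational number of polynomial size, so its reciprocal is moderate. The first assertion follows by separating the term $l=j$ from the rest of the series.

\paragraph{A lower bound for large delays.}
All walks from $i$ to the support of $b$ stay in $J$, so $f(d)=\mathbf 1_ie^{dA_J}b_J$. The set $J$ is a union of strongly connected components. Hence every eigenvalue of $A_J$ is an eigenvalue of $A$ and has non-positive real part. By (F1) and $A_J+I\ge0$, the number $-\mu$ is such an eigenvalue and lies in $[-1,0]$.

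Let $d\ge1$. The non-negative matrix $e^{(d-1)A_J}$ has spectral radius $e^{-\mu(d-1)}$. So one of its entries, say $(u,v)$, is at least $e^{-\mu d}/N$. We have
\[ f(d)\ge e^{A_J/2}(i,u)\cdot e^{(d-1)A_J}(u,v)\cdot(e^{A_J/2}b_J)(v). \]
By the definition of $J$, there are paths in $J$ of length less than $N$ from $i$ to $u$ and from $v$ to the support of $b$. Their terms in the series show that both outer factors have moderate reciprocals. Thus, for a moderate $H_1$,
\begin{equation}\label{eq:perron}
f(d)\ge e^{-\mu d}/H_1\qquad(d\ge1).
\end{equation}

\paragraph{The leading term.}
The Laplace transform of $f$ is $\mathbf 1_i(zI-A_J)^{-1}b_J$. In polynomial time we can write it as $p(z)/q(z)$, with coprime integer polynomials of degree at most $N$. Its poles are eigenvalues of $A_J$.

By (F1), each eigenvalue $z\ne-\mu$ of $A_J$ satisfies $-\mu-\re z\ge|z+\mu|/(N+1)$. By (F3), this is at least some $\Delta>0$ with $1/\Delta$ moderate. Hence $-\mu$ is a pole, for otherwise $e^{\mu d}f(d)$ would tend to $0$, contrary to~\eqref{eq:perron}. It is the largest real pole. Let $k+1$ be its order. Both $\mu$ and $k$ are computable by (F3).

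Partial fractions give
\[ f(d)=\sum_{z\text{ a pole}}\ \sum_{l<N}a_{z,l}\,d^le^{zd}. \]
By (F3), the roots of $pq$ have moderate modulus, and the distance between two distinct ones has a moderate reciprocal. Cauchy's estimate, on a circle around each pole whose radius is half this separation bound, shows that all $|a_{z,l}|$ are moderate.

Put $a_\infty=a_{-\mu,k}$. The number $k!\,a_\infty$ is the quotient of the leading coefficients of $p$ and $q$, multiplied and divided by at most $2N$ non-zero differences of roots of $pq$. So $1/|a_\infty|$ is moderate, and $a_\infty>0$ because $f>0$. Using~\eqref{eq:decay} for the other poles, we obtain a moderate $H_2$ with
\[ \big|f(d)/(d^ke^{-\mu d})-a_\infty\big|\le H_2/d\qquad(d\ge1). \]
This gives the required upper bound on the ratio. It also gives the lower bound $a_\infty/2$ for $d\ge d_0:=\max\{1,2H_2/a_\infty\}$. For $1\le d\le d_0$, the ratio is at least $1/(H_1d_0^N)$ by~\eqref{eq:perron}, and $H_1d_0^N$ is moderate. \qed

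\subsection{Proof of Lemma~\ref{lem:pieces}}\label{app:pieces}

In this proof, ``polynomial'' means polynomial in $L+\log(1/\eta)$. By Lemma~\ref{lem:profile}(b), the profile at any $d\notin[1/D,D]$ is within $2H/D\le\eta/4$ of the profile at the nearer end of this interval. It therefore suffices to treat $d\in[1/D,D]$ with error $\eta/2$.

\paragraph{Removing the common decay.}
Write $w_{s,o}(d)=\mathbf 1_ie^{dA}b_o$. Let $J$ and $\mu$ belong to the weight $W_K(s,\cdot)$, whose vector is $\sum_{o\notin K}b_o$. Compute a rational $\mu'\in[\mu-1/D,\mu]$ of polynomial size, and put
\[ B=A_J+\mu'I,\qquad f_o(t)=\mathbf 1_ie^{tB}(b_o)_J=e^{\mu't}w_{s,o}(t)\qquad(o\notin K). \]
Normalizing the vector $f(d)=(f_o(d))_o$ gives $\pi_K(s,d)$. Lemma~\ref{lem:orders}, applied separately for $d\le1$ and $d\ge1$, shows that
\[ \|f(d)\|_1\ge\kappa:=D^{-N}/(3H)\qquad(1/D\le d\le D). \]

\paragraph{A bound in a sector.}
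We have $\alpha(B)=\mu'-\mu\le0$. By (F1), every eigenvalue $z$ of $B$ satisfies $\re z\le0$ and $|\im z|\le N|\re z|$. For a complex $t$ with $\re t\ge N|\im t|$, it follows that
\[ \re(tz)\le-|\re z|\,(\re t-N|\im t|)\le0. \]
By (F2), we can compute an integer $\Gamma$ of polynomial bit length that bounds $\|e^{tB}\|_2$ and all $|f_o(t)|$ for such $t$ with $|t|\le2D$. This region contains the disc $|t-t_0|\le t_0/(2N)$ for every $t_0\in[1/D,D]$.

\paragraph{The polynomials.}
Split each interval $[2^l,2^{l+1}]\subseteq[1/D,D]$ into $4N$ equal intervals. This gives $O(N\log D)$ intervals $[t_0,t_1]$, each with $t_1-t_0\le t_0/(4N)$. Cauchy's estimates show that, on such an interval, the Taylor polynomial of $f_o$ at $t_0$ of degree $q$ has error at most $\Gamma2^{-q}$. They also show that $|f_o'|\le4ND\Gamma$ there.

Put $\zeta=\eta\kappa/(8(n+2))$, and choose a polynomially large $q$ with $\Gamma2^{-q}\le\zeta/4$. The Taylor coefficients are $\mathbf 1_ie^{t_0B}B^l(b_o)_J/l!$. They can be computed to any polynomial number of bits, as follows. Choose a polynomially large $r$ with $\|t_0B/2^r\|_2\le1$, evaluate $e^{t_0B/2^r}$ by its series, and square $r$ times. All exact intermediate matrices have norm at most $\Gamma$. So each squaring multiplies an error below $1$ by at most $3\Gamma$, apart from rounding, and polynomial working precision suffices.

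We thus obtain rational polynomials within $\zeta/2$ of $f_o$ on $[t_0,t_1]$. Adding $\zeta/2$ gives polynomials $p_o$ with $f_o\le p_o\le f_o+\zeta$ on this interval. In particular, $p(d)$ is non-negative and non-zero there.

\paragraph{The mesh.}
Let $Z$ divide $[t_0,t_1]$ into equal steps of length at most $\zeta/(4ND\Gamma)$. For $d\in[t_0,t_1]$ and a nearest point $d'\in Z$,
\[ \|p(d')-f(d)\|_1\le2(n+2)\zeta=\eta\kappa/4. \]
By~\eqref{eq:normalize}, $\|\tilde\pi(d')-\pi_K(s,d)\|_1\le\eta/2$. This proves (b), and (a) is the case $d=d'$. \qed

\subsection{Proofs of Lemmas~\ref{lem:lift} and~\ref{lem:steer}}\label{app:steer}

\begin{proof}[of Lemma~\ref{lem:lift}]
Write $W_K$ for $W_K(s_K,\dd(s_K))$. We construct a function $\varphi$ with non-positive slack on $X$. Outside $X$ put $\varphi=x$. For $v\in K\subseteq X$, start in $v$ and stop as soon as the run is at $s_K$ or outside $K$. Let $\varphi(v)$ be the expectation of the cost paid plus a terminal payment, which is $x(K)$ at $s_K$ and $2M'$ outside $K$. Then $\varphi(s_K)=x(K)$, and the steering assumption gives
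\[ 0\le\varphi-x\le\tfrac\gamma2\min\{1,W_K\}\qquad\text{on }K. \]
In particular, $\varphi\le2M'$ everywhere.

At $v\in K\setminus\{s_K\}$, the slack of $\varphi$ would be zero if its values outside $K$ were replaced by $2M'$. So the actual slack is non-positive. At $s_K$, the slack of $x$ is at most $-\gamma W_K$. Replacing $x$ by $\varphi$ adds at most $\gamma W_K/2$ through the successors in $K$. It adds at most $\gamma W_K/2$ through the successors outside $K$, whose total probability is at most $W_K$. So the slack at $s_K$ is non-positive too.

By Lemma~\ref{lem:compare}, the expectation in question is at most $\varphi(v)\le x(v)+\gamma/2$. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:steer}]
Put $\tau=1/(4t)$ and $\gamma=\tau\theta/2$, so that $H/h\le\gamma$. Define $x=1$ outside $K$. On a part whose distance to $K_0$ in the graph of the trap is $l$, define $x=\tau(1-\rho^l)$. Thus $x=0$ on $K_0$.

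Consider a part $K'$ at distance $l$, where $1\le l<n$, with option $(s',\omega)$ and the prescribed delay $d$. The outcome $\cc$ and the vertices outside $K$ are not dominant. By Lemma~\ref{lem:profile}(b), they contribute at most $H/h$ to $\bar\sigma_{K'}(s',d;x)$. Some dominant outcome lies in a part at distance $l-1$, and it has mass at least $1/H$. So the vertices of $K\setminus K'$ contribute at most
\[ \tau\big(\rho^l-\rho^{l-1}/H\big)=-\tau\rho^l\le-2\gamma. \]
Hence $\bar\sigma_{K'}(s',d;x)\le-\gamma$.

The steering error of the parts equals $(\gamma/4)e^{-Nh}/H$. By Lemma~\ref{lem:profile}(c), Lemma~\ref{lem:lift} therefore applies with $X=K\setminus K_0$ and $M'=1$. It shows that from every vertex of $X$, the expected cost until $X$ is left, plus the probability of leaving $X$ to a vertex outside $K$, is at most $\tau+\gamma/2\le2\tau$.

Let $\beta$ be the least error with which the given delays steer $K$ to $s$. It is finite, since all expected costs are finite. The part $K_0$ is steered to $s$ with error at most $\tau$. So from a vertex of $K_0$, the expected cost plus the probability of stopping outside $K$ is at most $\tau\max\{1,\beta\}$. Combining the two bounds gives
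\[ \beta\le2\tau+\tau\max\{1,\beta\}. \]
As $\tau\le1/4$, this forces $\beta\le1$, and then $\beta\le3\tau\le1/t$. \qed
\end{proof}

\section{Proofs for Section~\ref{sec:po}}\label{app:po}

We prove Proposition~\ref{prop:po}. Here ``polynomial'' refers to the input size plus $\log(1/\delta)$. Put $\xi=\delta/4^n$.

\paragraph{From weights to the expected cost.}
For fixed delays, and with $E_\dd(g)=0$, the costs satisfy
\[ w_{s,\cc}+\sum_{v\neq s}w_{s,v}\big(E_\dd(v)-E_\dd(s)\big)=0\qquad(s\in V). \]
Eliminating a vertex $u\ne s_{in}$ gives a system of the same form, with
\[ w_{s,o}\ \leftarrow\ w_{s,o}+\frac{w_{s,u}\,w_{u,o}}{\sum_{v\ne u}w_{u,v}}\qquad(o\notin\{s,u\}). \]
The sum ranges over the remaining vertices, including $g$. It is positive because $g$ stays reachable. After $n-1$ eliminations, $E_\dd=w_{s_{in},\cc}/w_{s_{in},g}$.

No subtraction occurs in this computation. If all current numbers are correct up to $\approx_{\xi'}$ with $\xi'\ge\xi$, the updated ones are correct up to $\approx_{3\xi'}$. They are correct up to $\approx_{4\xi'}$ if we compute in floating point with a suitable mantissa of polynomial length. The exponents keep polynomial length. Consequently, weights known up to $\approx_\xi$ determine $E_\dd$ up to $\approx_\delta$, and such an approximation is computable in polynomial time.

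\paragraph{Rounding the delays.}
Let $f$ be a non-zero weight. Put $\psi(u)=\ln(e^df(d))$, where $d=e^u$. By~\eqref{eq:weight}, $\psi$ is the logarithm of a non-negative combination of the functions $e^{lu}$, so it is convex and non-decreasing. With $h=\max\{d,1/d\}$, Lemma~\ref{lem:orders} and~\eqref{eq:weight} give
\[ e^{-Nh}/H\le e^df(d)\le\|b\|_\infty e^{2d}. \]
Therefore
\[ 0\le\psi'(u)\le\psi(u+1)-\psi(u)\le\ln(H\|b\|_\infty)+6d+Nh. \]
Since $(\ln f)'(d)=\psi'(u)/d-1$, we can compute an integer $\Lambda$ of polynomial bit length that bounds $|(\ln f)'|$ on $[\underline d,\overline d]$ for all non-zero weights.

Let $Z$ divide $[\underline d,\overline d]$ into equal steps of length at most $\xi/\Lambda$. Rounding all delays down to $Z$ preserves the bounds and the equalities. It changes each weight only up to $\approx_\xi$. Together with the first paragraph, this proves (a).

\paragraph{Evaluating the weights.}
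For $d\in Z$, take the least $r\ge0$ with $t=d/2^r\le1$. Then $r$ is polynomial and $t\ge\min\{\underline d,1/2\}$. The zero entries of $e^{tA}$ are determined by the graph of $A$. Each other entry is at least $t^N$ divided by a moderate number, as the term of a shortest path in the series shows. So polynomially many terms of the series give all entries up to $\approx_{\xi'}$, where $\xi'=\xi/3^{r+1}$.

Now square $r$ times in floating point. All entries are non-negative, so each squaring at most triples the logarithmic error, rounding included. The exponents again keep polynomial length. Multiplying by the non-negative vectors $b$ gives all $w_{s,o}(d)$ up to $\approx_\xi$. Together with the first paragraph, this proves (b). \qed

\end{document}
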